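\documentclass{article}
\usepackage[margin=1.12in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\facet}[1]{\mathcal{F}(#1)}
\newcommand{\IIS}[1]{\mathcal{I}[\mathcal{IS}^{#1}]}
\newcommand{\ISA}[1]{\mathcal{I}[\mathcal{SA}_{#1}]}
\newcommand{\Lp}[1]{\mathcal{L}^{+}_{#1}}
\newcommand{\ip}{\mathtt{input}}
\newcommand{\view}{\mathit{view}}
\newcommand{\D}{\mathrm{D}}

\title{A Short Proof that Multi-Round Set Agreement\\
Has No Logical Obstruction over Input Propositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logical obstruction is a positive epistemic formula, with atoms describing
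only inputs, that is valid in the model of a task but not in the model of a
protocol. Hoshino proved that, for three processes, there is no logical
obstruction to solving $2$-set agreement by two or more rounds of immediate
snapshot, even with distributed knowledge. That proof relies on relations
computed on the twice subdivided triangle and on a long case analysis.

We give a short proof that uses one property of immediate snapshot: in each
round, some process is heard by all. It works for any number of processes, for
$k$-set agreement with any $k\ge2$, and for any number $r\ge2$ of rounds. It
also allows common knowledge and common distributed knowledge. This settles two
conjectures of Hoshino. We include brief proofs of two further results of the
same paper: the non-existence theorem without distributed knowledge
($k\ge2$, $r\ge1$), and the procedure that, for finite models, finds an
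obstruction or certifies that there is none.
\end{abstract}

\section{Introduction}

In the $k$-set agreement task, each process must decide the input of some
process, and at most $k$ values may be decided in all. Topological arguments
show that no number of rounds of immediate snapshot solves the task when there
are more than $k$ processes and more than $k$ input values~\cite{HS}.

Goubault, Ledent, and Rajsbaum~\cite{GLR} introduced a logical approach to
results of this kind. They read the complexes of the task and of the protocol
as Kripke models. A solution transfers every valid positive formula from the
task to the protocol. Hence one positive formula that fails to transfer, a
\emph{logical obstruction}, proves unsolvability. Nishida~\cite{Nishida} used
distributed knowledge to obtain an obstruction for $k$-set agreement and one
round of immediate snapshot. Yagi and Nishimura~\cite{YN} adapted it to
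single-round protocols under superset-closed adversaries.

Hoshino~\cite{Hoshino} studied the limits of this approach by means of
simulations. The central non-existence result of that paper
\cite[Theorem~4.13]{Hoshino} says that, for three processes and $k=2$,
distributed knowledge gives no obstruction after two or more rounds. Its proof
defines relations $R_n^{p,q}$ on the vertices of the two-round complex by an
iterated closure, and uses them to forbid certain pairs of decisions. It
locates these relations by inspecting a drawing of the subdivided triangle,
and then verifies the simulation by a nested case analysis. Hoshino conjectured
that non-existence holds for any number $n$ of processes and $2\le k<n$ after
sufficiently many rounds, and also that it survives the addition of common
knowledge. We know of no other proof of the theorem and of no earlier proof of
either conjecture.

In this paper, we replace the forbidden pairs by a condition that is easy to
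maintain. Call a value \emph{safe} at a vertex if that vertex and all its
neighbors have seen it. We consider decisions with two values $u$ and $v$, where
$v$ is safe at every vertex that does not decide $v$. To extend such decisions
from a face to a facet, there are two cases. If $v$ is safe at some vertex of
the face, the remaining vertices can decide $v$. Otherwise the whole face
decides $v$, and we are free to choose a new second value. After two rounds,
every facet has a value that is safe at all its vertices, and we choose that one.

Our contributions are as follows.
\begin{itemize}
\item We prove Hoshino's theorem by the argument just described. It needs no
  closure computation, no drawing, and no separate reduction from $r$ rounds
  to two.
\item The same proof gives both conjectures, and shows that two rounds suffice
  for every number of processes and every $k\ge2$ (Theorem~\ref{thm:main}).
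\item For completeness, we reprove the result without distributed knowledge
  (Theorem~\ref{thm:K}) and the decision procedure for finite models
  (Theorem~\ref{thm:finite}). These two proofs condense known arguments.
\end{itemize}
Table~\ref{tab} compares the statements. None of our proofs depends on a cited
result.

\begin{table}[ht]
\centering
\caption{Obstructions to $k$-set agreement by $r$ rounds of immediate snapshot,
for $n$ processes, $n$ input values and $2\le k<n$}
\label{tab}
\medskip
\begin{tabular}{lll}
\hline
Modalities & Rounds & Obstruction\\
\hline\hline
Knowledge, common knowledge & $r\ge1$ & none \cite{Hoshino}\\
Distributed knowledge & $r=1$ & exists \cite{Nishida}\\
Distributed knowledge & $r\ge2$ & none for $n=3$ \cite{Hoshino}\\
Distributed, common distributed knowledge & $r\ge2$ & none for any $n$ [this paper]\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. From~\cite{Hoshino} we take the use
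of simulations, the requirement that a vertex decide a value it has seen, and
the idea of filling a facet with an input that everyone received in the first
round. Families of partial maps closed under restriction and extension are
familiar from existential pebble games~\cite{KV}. That set agreement can evade
local inspection is the theme of Alistarh et al.~\cite{AAEGZ} and of Attiya,
Casta\~neda, and Rajsbaum~\cite{ACR}, who treat other classes of proofs. What
we add is the invariant built on safe values, in Section~\ref{sec:D}.

As in~\cite{Hoshino}, atomic propositions describe inputs only.
Nishimura~\cite{Nishimura} treats multi-round set agreement with fixpoints and
additional atoms that describe decisions. Our results do not apply to that
language.

Section~\ref{sec:prelim} fixes the models and languages. Section~\ref{sec:K}
introduces simulations and treats ordinary knowledge. Section~\ref{sec:D}
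proves the main theorem. Section~\ref{sec:finite} gives the procedure for finite
models, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\Pi$ be a nonempty finite set of agents (processes) and $V$ a nonempty set
of input values. The results on set agreement in~\cite{Hoshino} take $V=\Pi$.
The atomic propositions are $\ip_a^v$ for $a\in\Pi$ and $v\in V$.

\subsection{Simplicial models and positive formulas}

\begin{definition}[Simplicial model]
A \emph{simplicial model} $M$ is given by a set of vertices and a family
$\facet{M}$ of sets of vertices, called \emph{facets}. Each vertex $x$ has a
color $\chi(x)\in\Pi$ and a label
$l(x)\subseteq\{\ip_{\chi(x)}^v\mid v\in V\}$. Each facet has exactly one
vertex of each color. For facets $X,Y$ and $A\subseteq\Pi$, we put
$l(X)=\bigcup_{x\in X}l(x)$ and write $X\sim_AY$ if $A\subseteq\chi(X\cap Y)$.
\end{definition}

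We treat two languages together, letting $\Box$ stand for $K$ or $D$. A
\emph{$K$-group} is a singleton subset of $\Pi$. A \emph{$D$-group} is any
subset of $\Pi$, possibly empty.

\begin{definition}[Positive formula]
The language $\Lp{\Box}$ is generated by
\[
\varphi::=p\mid\lnot p\mid\varphi\lor\varphi\mid\varphi\land\varphi
\mid\D_A\varphi,
\]
where $p$ is atomic and $A$ is a $\Box$-group. The language $\Lp{C\Box}$ also
allows $\mathrm{C}_{\mathcal A}\varphi$ for any family $\mathcal A$ of
$\Box$-groups. The Boolean connectives have their usual meaning, and
\begin{align*}
M,X&\models p &&\text{iff } p\in l(X),\\
M,X&\models\D_A\varphi &&\text{iff } M,Y\models\varphi
  \text{ for all facets } Y\sim_AX,\\
M,X&\models\mathrm{C}_{\mathcal A}\varphi &&\text{iff }
  M,X\models\D_{A_1}\cdots\D_{A_m}\varphi
  \text{ for all } m\ge0 \text{ and } A_1,\dots,A_m\in\mathcal A.
\end{align*}
We write $M\models\varphi$ if $\varphi$ holds at every facet of $M$.
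\end{definition}

Thus $\D_{\{a\}}$ is the knowledge operator $\mathrm{K}_a$, and $\D_A$ is
distributed knowledge. The operator $\mathrm{C}_{\mathcal A}$ is common
distributed knowledge. It is ordinary common knowledge when $\mathcal A$
consists of singletons.

\subsection{The task, the protocol and logical obstructions}

The next two models are the product update models of~\cite{Hoshino}, written
out explicitly. In both, a vertex $(a,v,\cdot)$ has color $a$ and label
$\{\ip_a^v\}$.

\begin{definition}[Set agreement]
The facets of $\ISA{k}$ are the sets $\{(a,i(a),o(a))\mid a\in\Pi\}$, where
$i,o\colon\Pi\to V$ satisfy $o(\Pi)\subseteq i(\Pi)$ and $|o(\Pi)|\le k$.
\end{definition}

\begin{definition}[Iterated immediate snapshot]
A \emph{round} $\gamma$ is a chain
$\emptyset\ne C_1\subsetneq\dots\subsetneq C_m=\Pi$. In this round, agent $a$
\emph{hears} the members of $\gamma(a)$, the smallest $C_j$ that contains $a$.
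An \emph{execution} $e=(i,\gamma_1,\dots,\gamma_r)$ consists of inputs
$i\colon\Pi\to V$ and $r\ge1$ rounds. Its views are
\[
\view_a^0(e)=i(a),\qquad
\view_a^t(e)=\{(b,\view_b^{t-1}(e))\mid b\in\gamma_t(a)\}\quad(1\le t\le r).
\]
The facets of $\IIS{r}$ are the sets
$X_e=\{(a,i(a),\view_a^r(e))\mid a\in\Pi\}$.
\end{definition}

Since $C_1\subseteq\gamma(a)$ for every $a$, we have the following property.
\begin{equation}
\text{In every round, some agent is heard by all agents.}
\tag{$*$}\label{star}
\end{equation}

\begin{definition}[Logical obstruction]
Given a protocol model $M$ and a task model $M'$, a \emph{logical obstruction}
is a positive formula $\varphi$ with $M'\models\varphi$ and
$M\not\models\varphi$. For $M=\IIS{r}$ and $M'=\ISA{k}$, we call it an
obstruction to the solvability of $\mathcal{SA}_k$ by $\mathcal{IS}^r$.
\end{definition}

\section{Non-existence of obstructions with ordinary knowledge}\label{sec:K}

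\subsection{Simulations and knowledge gain}

\begin{definition}[Simulation~\cite{Hoshino}]
A relation $S\subseteq\facet{M}\times\facet{M'}$ is a \emph{$\Box$-simulation}
of $M$ by $M'$ if the following hold whenever $X\mathrel{S}X'$.
\begin{description}
\item[(Atom)] $l(X)=l(X')$.
\item[(Forth)] For every $\Box$-group $A$ and every facet $Y\sim_AX$, there is
  a facet $Y'\sim_AX'$ with $Y\mathrel{S}Y'$.
\end{description}
It is \emph{total} if every facet of $M$ is related to some facet of $M'$.
\end{definition}

\begin{lemma}\label{lem:gain}
If there is a total $\Box$-simulation $S$ of $M$ by $M'$, then $\Lp{C\Box}$
contains no logical obstruction.
\end{lemma}

\begin{proof}
Say that $\varphi$ \emph{transfers} if $X\mathrel{S}X'$ and
$M',X'\models\varphi$ imply $M,X\models\varphi$. Literals transfer by (Atom),
and conjunctions and disjunctions of formulas that transfer do so too.

Suppose that $\varphi$ transfers, $X\mathrel{S}X'$ and
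$M',X'\models\D_A\varphi$. For each $Y\sim_AX$, (Forth) gives $Y'\sim_AX'$ with
$Y\mathrel{S}Y'$. Then $\varphi$ holds at $Y'$, hence at $Y$. So $\D_A\varphi$
transfers. Repeating this, every $\D_{A_1}\cdots\D_{A_m}\varphi$ transfers, and
therefore so does $\mathrm{C}_{\mathcal A}\varphi$.

Thus all formulas of $\Lp{C\Box}$ transfer. By totality, $M'\models\varphi$
implies $M\models\varphi$.
\end{proof}

\subsection{Seen values and a $K$-simulation of $\IIS{r}$ by $\ISA{k}$}

A value $v$ \emph{occurs} in a round-$0$ view if it equals that view. It occurs
in a later view $w$ if it occurs in $w'$ for some $(b,w')\in w$. A vertex of
$\IIS{r}$ \emph{sees} $v$ if $v$ occurs in its view.

\begin{lemma}\label{lem:seen}
Let $e=(i,\gamma_1,\dots,\gamma_r)$ be an execution. Every value occurring in a
view of $e$ belongs to $i(\Pi)$. Moreover, some value $c_e$ occurs in
$\view_a^t(e)$ for all $a\in\Pi$ and $1\le t\le r$.
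\end{lemma}

\begin{proof}
By~\eqref{star}, some agent is heard by all in the first round. Let $c_e$ be its
input. Both claims follow by induction on $t$, since a round-$t$ view collects
one or more round-$(t-1)$ views of $e$.
\end{proof}

For a facet $X$ of $\IIS{r}$ and a map $d\colon X\to V$, let
\[
X^d=\{(a,v,d(x))\mid x=(a,v,w)\in X\}
\]
be the result of replacing views by decisions. A map $d$ from a set of vertices
to $V$ is \emph{valid} if each vertex $x$ in its domain sees $d(x)$. We use two
facts. The first follows from Lemma~\ref{lem:seen}, and the second from the
definition of $X^d$.
\begin{description}
\item[(F1)] If $d\colon X\to V$ is valid and takes at most $k$ values, then
  $X^d\in\facet{\ISA{k}}$ and $l(X^d)=l(X)$.
\item[(F2)] If $d\colon X\to V$ and $d'\colon Y\to V$ agree at $x\in X\cap Y$,
  then $X^d$ and $Y^{d'}$ share their vertex of color $\chi(x)$.
\end{description}

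\begin{theorem}[{\cite[Theorem~3.13 and the remark after it]{Hoshino}}]
\label{thm:K}
For $k\ge2$ and $r\ge1$, the language $\Lp{CK}$ contains no obstruction to the
solvability of $\mathcal{SA}_k$ by $\mathcal{IS}^r$.
\end{theorem}

\begin{proof}
Relate $X$ to $X^d$ for every valid $d\colon X\to V$ with at most two values.
(Atom) holds by (F1). The constant map $c_e$ on $X_e$ gives totality. For
(Forth), let $x\in X\cap Y$ with $Y=X_e$. Define $d'\colon Y\to V$ by
$d'(x)=d(x)$ and $d'(y)=c_e$ for $y\ne x$. Then $Y$ is related to $Y^{d'}$, and
$X^d\sim_{\{\chi(x)\}}Y^{d'}$ by (F2). Apply Lemma~\ref{lem:gain}.
\end{proof}

\section{Non-existence of obstructions with distributed knowledge}\label{sec:D}

With distributed knowledge, the decisions must be kept on all of $X\cap Y$. They
may already use two values there, so we can no longer add a value freely. We
shall ensure that in this case one of the two is seen by all of $Y$.

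\subsection{Safe values}

\begin{definition}
A value $v$ is \emph{safe} at a vertex $x$ of $\IIS{r}$ if every vertex of every
facet containing $x$ sees $v$. In particular, $x$ itself then sees $v$.
\end{definition}

\begin{lemma}\label{lem:safe}
If $r\ge2$, then $c_e$ is safe at every vertex of $X_e$.
\end{lemma}

\begin{proof}
Let $x\in X_e\cap X_{e'}$ and $y\in X_{e'}$. By~\eqref{star}, some agent $b$ is
heard by all in the last round of $e'$. So the pair $(b,\view_b^{r-1}(e'))$
belongs to the views of both $x$ and $y$. The view of $x$ is also a round-$r$
view of $e$, so $\view_b^{r-1}(e')=\view_b^{r-1}(e)$. As $r-1\ge1$, the value
$c_e$ occurs in this view. Hence $y$ sees $c_e$.
\end{proof}

\subsection{A $D$-simulation of $\IIS{r}$ by $\ISA{k}$}

\begin{definition}
Let $\sigma$ be a possibly empty subset of a facet of $\IIS{r}$. A map
$d\colon\sigma\to V$ is \emph{good} if it is valid and there is a pair of values
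$(u,v)$, not necessarily distinct, such that every $x\in\sigma$ satisfies
\[
d(x)=v,\qquad\text{or}\qquad d(x)=u\text{ and $v$ is safe at $x$}.
\]
We call $(u,v)$ a \emph{witness} for $d$.
\end{definition}

A good map takes at most two values, its restrictions are good, and the empty
map is good.

\begin{lemma}\label{lem:extend}
Let $r\ge2$, let $Y$ be a facet of $\IIS{r}$, and let $\sigma\subseteq Y$. Every
good map on $\sigma$ extends to a good map on $Y$.
\end{lemma}

\begin{proof}
Let $d\colon\sigma\to V$ be good with witness $(u,v)$.
\begin{itemize}
\item Suppose that $v$ is safe at some vertex of $\sigma$. Then all vertices of
  $Y$ see $v$. Extend $d$ by the value $v$ on $Y\setminus\sigma$. The extension
  is valid and has witness $(u,v)$.
\item Otherwise, $d(x)=v$ for all $x\in\sigma$. By Lemma~\ref{lem:safe}, some
  value $c$ is safe at all vertices of $Y$, and so is seen by them. Extend $d$
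  by the value $c$ on $Y\setminus\sigma$. The extension is valid and has
  witness $(v,c)$.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
For any $\Pi$ and $V$, and all $k\ge2$ and $r\ge2$, there is a total
$D$-simulation of $\IIS{r}$ by $\ISA{k}$. Consequently, neither $\Lp{D}$ nor
$\Lp{CD}$ contains an obstruction to the solvability of $\mathcal{SA}_k$ by
$\mathcal{IS}^r$.
\end{theorem}

\begin{proof}
Relate each facet $X$ to $X^d$ for every good $d\colon X\to V$. By (F1), $X^d$
is a facet of $\ISA{k}$ and (Atom) holds. Lemma~\ref{lem:extend}, applied to the
empty map, gives totality.

For (Forth), let $d$ be good on $X$ and let $Y\sim_AX$. Restrict $d$ to
$X\cap Y$, and extend the restriction to a good map $d'$ on $Y$ by
Lemma~\ref{lem:extend}. Then $Y$ is related to $Y^{d'}$, and $X^d\sim_AY^{d'}$
by (F2). The last assertion follows from Lemma~\ref{lem:gain}.
\end{proof}

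The case $|\Pi|=3$, $V=\Pi$, $k=2$ for $\Lp{D}$ is
\cite[Theorem~4.13]{Hoshino}. The general case proves the two conjectures
stated after that theorem, with threshold $r_{\Pi,k}=2$. This threshold is the
least possible: for $V=\Pi$ and $k<|\Pi|$, Nishida showed that $\Lp{D}$ contains
an obstruction to the solvability of $\mathcal{SA}_k$ by $\mathcal{IS}^1$
(\cite{Nishida}; see also \cite[Theorem~4.4]{Hoshino}).

\begin{remark}
We used no property of the sets $\gamma_t(a)$ other than~\eqref{star}.
Theorems~\ref{thm:K} and~\ref{thm:main} therefore hold, with the same proofs and
the same ranges of $k$ and $r$, for the model formed by any set of $r$-round
executions in which views are defined as above and
$\bigcap_{a\in\Pi}\gamma_t(a)\ne\emptyset$ for each $t$. In the terminology of
the Heard-Of model~\cite{CS}, each round has a nonempty kernel.
\end{remark}

\section{Constructing an obstruction for finite models}\label{sec:finite}

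Call a model \emph{finite} if it has finitely many facets, each with a finite
label. Hoshino~\cite[Section~5]{Hoshino} obtains the following result through
$n$-simulations and their characteristic formulas. We give a direct proof by the
standard method of refining a relation while recording distinguishing formulas,
in the manner of Hennessy and Milner~\cite{HM} and Cleaveland~\cite{Cleaveland}.

\begin{theorem}[\cite{Hoshino}]\label{thm:finite}
For finite simplicial models $M$ and $M'$, exactly one of the following exists:
a total $\Box$-simulation of $M$ by $M'$, or a logical obstruction in
$\Lp{\Box}$. There is an algorithm that determines which one exists and
constructs it.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gain}, they cannot both exist. The algorithm maintains, for
each $X\in\facet{M}$, a formula $\varphi_X\in\Lp{\Box}$ with
$M,X\not\models\varphi_X$. These formulas determine the relation
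\[
S=\{(X,X')\mid M',X'\not\models\varphi_X\}.
\]
Initially, let $\varphi_X$ be a nonempty finite disjunction of literals false at
$X$ that includes, for each $X'$ with $l(X')\ne l(X)$, a literal true at $X'$.
Then $S$ satisfies (Atom).

Suppose that (Forth) fails for $X\mathrel{S}X'$, a $\Box$-group $A$, and
$Y\sim_AX$. This means that $\varphi_Y$ holds at every $Y'\sim_AX'$, so
$M',X'\models\D_A\varphi_Y$. On the other hand, $M,X\not\models\D_A\varphi_Y$,
because $\varphi_Y$ is false at $Y$. Replace $\varphi_X$ by
$\varphi_X\lor\D_A\varphi_Y$. The new formula is still false at $X$, while $S$
loses the pair $(X,X')$ and gains none.

After at most $|\facet{M}|\cdot|\facet{M'}|$ replacements, $S$ is a
$\Box$-simulation. If it is total, output it. Otherwise some $X$ is related to
no facet of $M'$. Then $M'\models\varphi_X$ and $M\not\models\varphi_X$, so
output $\varphi_X$.
\end{proof}

\section{Conclusion}\label{sec:concl}

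After two or more rounds of immediate snapshot, each facet has a value that is
safe at all its vertices. This lets us carry two-valued decisions from facet to
facet without changing them on the shared face. It follows that, for $k\ge2$ and
$r\ge2$, positive formulas over input propositions cannot witness the
unsolvability of $k$-set agreement, even with distributed and common distributed
knowledge, whatever the number of processes. An obstruction in this range must
use a language whose formulas do not all transfer along $D$-simulations, or a
framework with further atoms, such as that of~\cite{Nishimura}.

\end{document}
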